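# When Linear Estimates Can Be Minimax and Beat Wavelet Shrinkage for Indirect Long-Memory Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study periodic deconvolution of finite order from $n$ equally spaced observations. The errors are stationary and Gaussian, with a known law and correlations of order $k^{2H-2}$ at lag $k$. The function lies in a ball of $B^\sigma_{p,q}$ with $1\le p<2$ and $\sigma>1/p$, and squared error is integrated over an interior interval. Under fractional Gaussian noise, wavelet shrinkage has the minimax exponent and linear estimates do not. We show that neither fact follows from the decay of the correlations. If $H>1/2+1/(2p)$, there is a noise with covariance asymptotic to that of fractional Gaussian noise for which a linear estimate attains the minimax rate and, in the sparse zone, beats wavelet shrinkage by a power of $n$. For every $H\in(1/2,1)$ we find all the exponents that the minimax risk and the minimax linear risk can have, with or without a prescribed power remainder in the covariance. In particular, the decay fixes the minimax exponent in the sparse zone if and only if $H\le 1-1/(2p)$.

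Running head: Linear Estimates under Long-Memory Noise

Key words: Besov space, deconvolution, $\Lambda(p)$ set, long-range dependence, minimax linear risk, restricted isometry, wavelet-vaguelette decomposition.

AMS Subject Classification. Primary: 62G08, 62C20. Secondary: 62M10, 42A61.

## 1 Introduction

Suppose that a function $f$ is to be estimated from noisy values of $Kf$, where $K$ is a smoothing operator and the errors have long memory. Wang (1997) modeled the errors by fractional Gaussian noise with Hurst parameter $H$ and applied the wavelet-vaguelette decomposition (WVD) of Donoho (1995). For Besov balls with $p<2$ and enough smoothness, he showed that wavelet shrinkage has the minimax rate and that every linear estimate is slower, as happens for direct data [Donoho and Johnstone (1998), Wang (1996)]. He also argued, from the convergence of partial sums, that these results apply formally to all stationary Gaussian errors with correlations of order $k^{2H-2}$. In this paper we ask whether this ranking of the two methods really follows from the decay of the correlations.

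Wavelet methods under long memory were developed further by Johnstone and Silverman (1997), Johnstone (1999) and Wishart (2013), the last of whom treats the sparse zone of deconvolution. Schmidt-Hieber (2014) justified the continuous model for regression over Sobolev classes when the errors are exactly fractional Gaussian noise. Upper bounds need only the decay of the covariance [Caron, Dedecker and Michel (2021)]. The lower bounds known to us use a particular class of errors, or conditions on the spectral density or on eigenvalues [Hall and Hart (1990), Feng and Beran (2013), Benhaddou et al. (2014)]. A power law for the covariance is known not to imply one for the spectral density [Gubner (2005)], but its effect on the ranking appears not to have been studied.

We work with periodic deconvolution, a known noise law, $1\le p<2$, $\sigma>1/p$, and loss on an interior interval. In this setting the exponent of wavelet shrinkage depends only on $H$ among the features of the noise, but those of its competitors do not. Linear estimates can be minimax when $H>1/2+1/(2p)$, and can then outperform wavelet shrinkage in the sparse zone. We determine the exact interval of possible exponents for the minimax linear risk and for the minimax risk. We also find the remainder term in the covariance that is necessary and sufficient to guarantee the exponents of fractional Gaussian noise.

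For lower bounds we use a part of the noise itself as the prior. For upper bounds we move the spectrum of the noise onto, or off, a random set of short intervals, which hardly changes the covariance. Random measures with small Fourier coefficients go back to Salem (1951), and Łaba and Wang (2018) combined such measures with the $\Lambda(p)$ theorem of Bourgain (1989) to obtain restriction estimates. We use that theorem and the restricted isometry theorem of Rudelson and Vershynin (2008).

Section 2 describes the noise and Section 3 the operator and the wavelet estimate. The results are stated in Section 4 and proved in Section 5.

## 2 Long-Memory Noise Model

We observe
$$y_i=(Kf)(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $f$ is real with period one and $(\varepsilon_i)_{i\in\mathbb Z}$ is a zero-mean stationary Gaussian sequence. Its covariance is $\gamma(k)=\int_{-1/2}^{1/2}e^{2\pi ik\omega}\mu(d\omega)$. The law of the sequence is known and does not change with $n$.

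Fix $1/2<H<1$ and put $a=2-2H$. Fractional Gaussian noise has covariance $\gamma_H(k)\asymp(1+|k|)^{-a}$ and a spectral density satisfying
$$\varphi_H(\omega)\asymp|\omega|^{a-1},\qquad |\varphi_H^{(m)}(\omega)|\lesssim|\omega|^{a-1-m},\quad m=1,2. \tag{2}$$
For $0\le\tau<1-a$, let $\mathcal N_\tau$ be the class of noises with
$$\gamma(k)\asymp k^{-a},\qquad \gamma(k)-\gamma_H(k)=O(k^{-a-\tau}),\qquad k\to\infty .$$
For $\tau=0$ the second condition follows from the first, so $\mathcal N_0$ is the class in Wang (1997, section 2).

Fix $I=[\delta,1-\delta]$ with $0<\delta<1/2$, and write $\|\cdot\|_I$ for the norm of $L^2(I)$. For a class $\mathcal F$ the minimax risk is
$$R=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_I^2 .$$
Restricting $\hat f$ to be linear in $(y_i)$ gives the minimax linear risk $R_L$.

We write $\tilde g(\xi)=\int g(x)e^{-2\pi i\xi x}dx$. The symbols $\lesssim$ and $\asymp$ ignore constants, while $\lessapprox$ and $\approx$ also ignore powers of $\log n$. Constants may depend on the noise and the fixed parameters.

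## 3 Wavelets and WVD

**The operator.** $K$ is a Fourier multiplier whose symbol $\kappa$ is smooth on $\mathbb R$ and satisfies, for some $\alpha\ge0$ and all $m\geq 0$,
$$\kappa(-\xi)=\overline{\kappa(\xi)},\qquad |\kappa(\xi)|\gtrsim(1+|\xi|)^{-\alpha},\qquad |\kappa^{(m)}(\xi)|\lesssim(1+|\xi|)^{-\alpha-m}.$$
Both $K$ and $D=K^{-1}$ act on functions on $\mathbb R$, periodic or not. Away from the origin, the kernel of $D$ is a smooth function $\mathcal D$ which decreases rapidly with all its derivatives. On a Littlewood–Paley block of frequency $2^j$, $D$ multiplies $L^p$ norms by a factor of order $2^{j\alpha}$.

**Examples.** The identity has $\alpha=0$. Convolutions with $e^x1_{\{x<0\}}$ and $\frac12e^{-|x|}$ have $\alpha=1$ and $\alpha=2$. Periodic integration and fractional integration are included if the constant term of $f$ is retained.

**Besov balls.** Let $\mathcal F$ be the unit ball of the periodic space $B^\sigma_{p,q}$, with its Littlewood–Paley norm. Throughout,
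$$1\le p<2,\quad 1\le q\le\infty,\quad \sigma>1/p,\qquad d=1/p-1/2,\quad V=2\alpha+a .$$
Thus $\sigma-d>1/2$. We call $\sigma>dV$ the dense zone and $\sigma<dV$ the sparse zone.

**WVD.** Let $\psi_\lambda$, $\lambda=(j,k)$, be the periodized Meyer basis, with the constant function at level $-1$. Level $j\ge0$ has frequencies $2^j/3\le|m|\le 2^{j+2}/3$. For $f\in\mathcal F$, the coefficients $\theta_\lambda$ satisfy $\|\theta_{j\cdot}\|_{\ell^p}\lesssim2^{-j(\sigma-d)}$ [Meyer (1992)]. Hence $\|f-P_Jf\|_2\lesssim2^{-J(\sigma-d)}$, where $P_J$ projects on the levels $j<J$.

The unnormalized vaguelettes $u_\lambda=D^*\psi_\lambda$ give $\theta_\lambda=\int_0^1 u_\lambda Kf$. The wavelet shrinkage estimate is
$$\hat f=\sum_{2^j\le n/4}\sum_k\delta_{h_j}(y_\lambda)\psi_\lambda,\qquad y_\lambda=\frac1n\sum_{i=1}^nu_\lambda(i/n)y_i,$$
where $\delta_h$ is soft thresholding. Its maximum risk, minimized over the thresholds $h_j\in[0,\infty]$, is denoted by $R_W$.

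## 4 Main Results

For $0\le t\le1$ define
$$\beta(t)=\frac a{2\sigma+V-2t/p},\qquad \beta_L(t)=\frac a{2\sigma+V-2dt},$$
$$r(t)=2(\sigma-dt)\beta(t)=a-(V-t)\beta(t),\qquad r_L(t)=2(\sigma-dt)\beta_L(t)=a-V\beta_L(t).$$
The function $r_L$ is strictly decreasing, and $r_L(0)=r(0)$. The derivative of $r$ has the sign of $\sigma-dV$. With noise level $n^{-1/2}$, the exponents in Wang (1997) are $r(0)$ for the minimax risk and $r_L(1)$ for the linear risk. The usual sparse-zone exponent is $r(1)$.

**Theorem 1** *Let $1<p<2$, $H>1/2+1/(2p)$ and $\eta>0$. There is a noise with spectral density bounded away from zero, with $|\gamma(k)/\gamma_H(k)-1|\le\eta$ for all $k$ and $\gamma(k)/\gamma_H(k)\to1$, such that*
$$R_L\asymp R\asymp n^{-r(0)}.$$
*In the sparse zone this noise has $R_W\approx n^{-r(1)}$, where $r(1)<r(0)$.*

To describe all the possibilities, consider the two linear equations in $t$
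$$2dt=2a-1+2\tau/\beta(t),\qquad\qquad 2dt=2d+2a-1+2\tau/\beta_L(t). \tag{3}$$
In each, the left side increases and the right side does not. Let $t_*$ and $t_L$ be the points of $[0,1]$ nearest to the roots of the first and the second equation. For $\tau=0$ the roots are $(a-1/2)/d$ and $1+(a-1/2)/d$.

**Theorem 2** *For every noise in $\mathcal N_\tau$ we have $R\gtrsim n^{-r(0)}$, and:*

*(a) if $\sigma>dV$, then $R\asymp R_W\asymp n^{-r(0)}$;*

*(b) if $\sigma\le dV$, then $n^{-r(t_*)}\lessapprox R\le R_W\approx n^{-r(1)}$;*

*(c) $n^{-r_L(t_L)}\lessapprox R_L\lesssim n^{-r_L(1)}$.*

**Theorem 3** *(a) If $\sigma<dV$ and $t_*<1$, some noise in $\mathcal N_\tau$ has $R\approx n^{-r(t_*)}$.*

*(b) If $t_L<1$, some noise in $\mathcal N_\tau$ has $R_L\approx n^{-r_L(t_L)}$.*

*In both cases $(1+|k|)^{a+\tau}|\gamma(k)-\gamma_H(k)|$ tends to zero and can be made uniformly as small as we wish. The noise has a spectral density with integrable logarithm, bounded away from zero if $H\ge3/4$.*

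The exponent of a risk $R$ is the limit of $-\log R/\log n$, when it exists.

**Corollary** *As the noise ranges over $\mathcal N_\tau$, the exponents of $R_L$ form exactly the interval $[r_L(1),r_L(t_L)]$. In the sparse zone, those of $R$ form exactly $[r(1),r(t_*)]$.*

**Remark 1.** For $\mathcal N_0$ the largest possible exponents are as follows.

| Hurst parameter | $R$ in the sparse zone | $R_L$ |
|---|---|---|
| $H\le1-\frac1{2p}$ | $r(1)$ | $r_L(1)$ |
| $1-\frac1{2p}<H<\frac34$ | $r(t_*)\in(r(1),r(0))$ | $r_L(1)$ |
| $\frac34\le H<\frac12+\frac1{2p}$ | $r(0)$ | $r_L(t_L)<r(0)$ |
| $H\ge\frac12+\frac1{2p}$ | $r(0)$ | $r(0)$ |

The three thresholds are the values at which $\gamma$ leaves $\ell^p$, $\ell^2$ and $\ell^{p'}$, where $p'=p/(p-1)$. In the dense zone, linear estimates cannot be minimax below the threshold of Theorem 1. For $p=1$, arbitrarily weak long memory leaves the sparse-zone exponent undetermined. An example is integration with $1<\sigma<2-H$.

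**Remark 2.** By (3), the exponent of fractional Gaussian noise holds for $R_L$ throughout $\mathcal N_\tau$ if and only if $\tau\ge(1/2-a)\beta_L(1)$. For $R$ in the sparse zone the condition is $\tau\ge(1/p-a)\beta(1)$.

**Remark 3.** Comparing $r_L(t_L)$ with $r(1)$ shows that some noise in $\mathcal N_\tau$ makes $R_L$ smaller than $R_W$ by a power of $n$ if and only if $\sigma<d\{V-(V-1)t_L\}$. This holds, for example, when $\tau=0$, $\alpha=2$, $p=4/3$, $\sigma=1$ and $H=0.9$.

**Remark 4.** The noises in Theorems 1 and 3 depend on $(\sigma,p,\alpha)$, and the estimates use their spectra. The proof of Theorem 2 also covers the loss on $[0,1]$. The estimates in Theorems 1 and 3 use a taper, and we have not determined the attainable exponents when the loss includes the ends of the design. The theorem of Wang (1997) for the continuous model is not affected by these results.

## 5 Proofs

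### 5.1 The spectrum

For $1\le X\le n$ put
$$\nu^2=(X/n)^a,\qquad \Omega=X^{1-2a}n^{-2\tau},\qquad \Lambda(u)=(1+X|u|)^{-2}+(X/n)^\tau(1+X|u|)^{-a-\tau}.$$

**Lemma 1** *For each noise in $\mathcal N_\tau$ there is $A\ge2$ with the following properties.*

*(i) $\mu[-h,h]\lesssim h^a$ for all $h>0$, and $\mu\{h/A\le|\omega|\le Ah\}\gtrsim h^a$ for small $h$.*

*(ii) If $X\le n/(8A)$ and $b$ ranges over a $C^2$-bounded set of functions supported in $\{1/(2A)\le|\xi|\le2A\}$, then*
$$\Big|\int b(n\omega/X)e^{2\pi in\omega u}\mu(d\omega)\Big|\lesssim\nu^2\Lambda(u),\qquad u\in\mathbb R .$$

*Proof.* Let $F_N(\omega)=\{\sin(\pi N\omega)/(N\sin\pi\omega)\}^2$. For large $N$,
$$\int F_Nd\mu=N^{-2}\,\mathrm{Var}\Big(\sum_{i\le N}\varepsilon_i\Big)\asymp N^{-a}.$$
Since $F_N\gtrsim1$ on $|\omega|\le1/(2N)$, the upper bound in (i) follows. Since $F_N\le\min\{1,(2N\omega)^{-2}\}$, the regions $|\omega|<1/(AN)$ and $|\omega|>A/N$ contribute $O\{N^{-a}(A^{-a}+A^{a-2})\}$ to the integral. Taking $A$ large gives the lower bound.

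For (ii), write $\mu=\varphi_Hd\omega+(\mu-\varphi_Hd\omega)$. By (2) and two integrations by parts, the first part gives the first term of $\Lambda$. Put $N=n/X$ and expand the integrand in a Fourier series. The second part is then at most a constant times
$$N^{-1}\sum_k(1+|k|)^{-a-\tau}(1+|nu-k|/N)^{-2}\lesssim(N+n|u|)^{-a-\tau}.$$
The last bound follows by splitting the sum at $|k|=(N+n|u|)/4$ and using $a+\tau<1$. ∎

We have $\Lambda(u)\lesssim(X|u|)^{-a}$ and, for $1/X\le\ell\le1$,
$$\int_{-1}^1\Lambda^2\lesssim\frac{1+\Omega\log n}X,\qquad (X\ell)^{1/2}\|\Lambda\|_{L^p(\ell\le|u|\le1)}\lesssim\ell^{1/p}+(\Omega\ell)^{1/2}\log n. \tag{4}$$
To check (4), bound the second term of $\Lambda$ by $(\Omega/X)^{1/2}|u|^{-a-\tau}$ when $a+\tau\le1/2$ (for the second inequality, when $a+\tau\le1/p$). Otherwise bound it by $(1+X|u|)^{-a-\tau}$.

### 5.2 Lower bounds

Fix an integer $N>\sigma+\alpha+1$ and put $\|f\|_*^2=\sum_m(1+m^2/X^2)^{N-\alpha}|\tilde f(m)|^2$.

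**Lemma 2** *There are $s_0,c_0>0$ such that the following holds whenever $s_0\le s\le c_0X$ is an integer, $X\le c_0n$, and $\ell=s/X$. There is a periodic random function $f=F\zeta$, with $\zeta$ a standard normal vector and $F$ linear, for which:*

*(i) the covariance matrix of $(Kf(i/n))_{i\le n}$ is at most that of $(\varepsilon_i)_{i\le n}$;*

*(ii) $E\|f\|_I^2\gtrsim X^{2\alpha}\nu^2\ell$;*

*(iii) $E\|f\|_{B^\sigma_{p,q}}\lesssim X^{\sigma+\alpha}\nu\min\{1,\ \ell^{1/2}(\ell^d+\Omega^{1/2}\log n)\}$;*

*(iv) the matrix $Q$ of the form $\zeta\mapsto\|F\zeta\|_*^2$ has $\|Q\|_{HS}^2\lesssim X^{4\alpha}\nu^4(1+\Omega\log n)/X$.*

*Proof.* Take a smooth even $b_0$ with $0\le b_0\le1$, supported as in Lemma 1 and equal to one on $1/A\le|\xi|\le A$. Let $Z$ be the stationary Gaussian process on $\mathbb R$ with covariance $\int b_0(n\omega/X)e^{2\pi in\omega u}\mu(d\omega)$ at lag $u$. Put $U=X^{-\alpha}DZ$. By Lemma 1, $\mathrm{Var}\,U(x)\asymp\nu^2$. Also, all auto- and cross-covariances of $U$, $U'/X$ and $X^{-m}Z^{(m)}$, $m\le N$, are $O(\nu^2\Lambda(u))$.

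Let $x_k=1/2+k/X$ for $0\le k<s$, and $I_0=[1/2,1/2+\ell]$. For small $c_0$, $I_0\subset I$. With independent standard normal $\zeta^0_k$, put
$$O_k=U(x_k)/\nu+\zeta_k^0,\qquad g^0(x)=E[Z(x)\mid O],\qquad g^1=g^0-E[g^0\mid\partial].$$
Here $\partial$ consists of the $N+1$ variables $(g^0)^{(m)}(1)-(g^0)^{(m)}(0)$, $0\le m\le N$. The periodic extension $g$ of $g^1|_{[0,1]}$ is $C^N$. We take $f=Dg$, which is linear in $O$ and so has the form $F\zeta$.

A linear functional of $g^1$ arises from the same functional of $g^0$, and that from the same functional of $Z$, by orthogonal projections. Hence
$$\mathrm{Cov}(g^1)\le \mathrm{Cov}(g^0)\le \mathrm{Cov}(Z). \tag{5}$$
Since $b_0\le1$, this proves (i).

The covariance matrix of $O$ is at least the identity. So for $x\in[0,1]$ and $m\le N$,
$$\mathrm{Var}\{X^{-m}g^{(m)}(x)\}\lesssim\nu^2\min\Big\{1,\sum_k\Lambda(x-x_k)^2\Big\}.$$
For $|x-1/2|\ge2\ell$ the sum is $O(s\Lambda(x-1/2)^2)$. By (4) and Gaussian moments,
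$$E\|X^{-m}g^{(m)}\|_p\lesssim\nu\min\{1,\ell^{1/p}+(\Omega\ell)^{1/2}\log n\}.$$
Summing over Littlewood–Paley blocks gives $\|Dg\|_{B^\sigma_{p,1}}\lesssim X^{\sigma+\alpha}(\|g\|_p+X^{-N}\|g^{(N)}\|_p)$, and (iii) follows.

Next, $\|f\|_*^2\lesssim X^{2\alpha}(\|g\|_2^2+X^{-2N}\|g^{(N)}\|_2^2)$. The Hilbert–Schmidt norm is monotone on nonnegative operators. Therefore $X^{-2\alpha}\|Q\|_{HS}$ is at most a constant times the sum of the Hilbert–Schmidt norms of the covariances of $Z$ and $X^{-N}Z^{(N)}$ on $L^2[0,1]$. Now (4) gives (iv).

For (ii), note that $X^{-\alpha}Dg^0(x)=E[U(x)\mid O]$. If $|x-x_k|\le c/X$ with $c$ small, the bound on $U'$ gives $\mathrm{Cov}(U(x),O_k)\gtrsim\nu$, while $\mathrm{Var}\,O_k\asymp1$. Thus
$$E\|X^{-\alpha}Dg^0\|^2_{L^2(I_0)}\gtrsim\nu^2\ell .$$
Passing to $g^1$ decreases this quantity by at most $N+1$ times the norm of the covariance operator of $U$ on $L^2(I_0)$. By Schur's test that norm is $O(\nu^2\int_0^\ell\Lambda)=O(\nu^2\ell s^{-a})$. The lower bound therefore survives if $s_0$ is large.

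Finally, $g-g^1$ vanishes on $[0,1]$. For $x\in I_0$ we consequently have
$$Dg(x)-Dg^1(x)=\int\mathcal D(x-y)(g-g^1)(y)\,dy=\int\mathcal A_x(y)g^1(y)\,dy,$$
with $|\mathcal A_x(y)|\lesssim(1+|y|)^{-2}$. By (5) and $\Lambda(u)\lesssim(X|u|)^{-a}$, the variance of this difference is $O(\nu^2X^{-a})$. It is negligible because $X\ge s_0/c_0$ is large. ∎

**All estimates.** Multiply $f$ by $\min\{1,(24E\|f\|_{B^\sigma_{p,q}})^{-1}\}$, so that $P(f\notin\mathcal F)\le1/24$. Let $f'$ be an independent copy. By (i) we may realize the noise as $Kf'(i/n)+\varepsilon_i''$, with $\varepsilon''$ independent of $(f,f')$. The data are then symmetric in $f$ and $f'$. With $\mathcal E=\{f,f'\in\mathcal F\}$, the maximum risk of any $\hat f$ is at least
$$\tfrac12E\big[\|\hat f-f\|_I^2+\|\hat f-f'\|_I^2;\mathcal E\big]\ge\tfrac14E\big[\|f-f'\|_I^2;\mathcal E\big]\ge\tfrac14E\|f\|_I^2 .$$
The last step uses Cauchy–Schwarz, $P(\mathcal E^c)\le1/12$, and $E\|f-f'\|_I^4\le3(E\|f-f'\|_I^2)^2$. By (ii) and (iii),
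$$R\gtrsim\min\Big\{n^{-a}X^V\ell,\ \ X^{-2\sigma}\max\Big(\ell,\frac1{\ell^{2d}+\Omega\log^2n}\Big)\Big\}.$$

Taking $X=n^{\beta(0)}$ and $\ell\asymp1$ gives $R\gtrsim n^{-r(0)}$. If $t_*>0$, take $X=n^{\beta(t_*)}$ and $\ell\asymp X^{-t_*}$. Since $t_*$ is at most the root of the first equation in (3), we have $\Omega\lesssim\ell^{2d}$. Hence $R\gtrapprox n^{-r(t_*)}$.

**Linear estimates.** The risk of a linear estimate depends on a prior only through second moments, an observation that underlies the quadratic hull of Donoho, Liu and MacGibbon (1990). Let $\hat f=\mathcal Ly$, and let $\mathcal B(f)$ be its squared bias, a nonnegative quadratic form in $f$.

Define $f_0$ by $\tilde f_0(m)=(1+m^2/X^2)^{-(N-\alpha)/2}$. Its block of frequency $2^j$ has $L^p$ norm $O(2^{j(1-1/p)}\min\{1,(X/2^j)^{N-\alpha}\})$. Hence all translates of $\lambda_0^{1/2}f_0$ lie in $\mathcal F$, where $\lambda_0=cX^{-2(\sigma-d)-1}$. Averaging over translations gives
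$$\sup_{\mathcal F}\mathcal B\ge\lambda_0\operatorname{tr}\mathcal B,$$
with the trace taken relative to $\|\cdot\|_*$.

Take $f$ from Lemma 2 with $\ell\asymp1$. Put $T=E\|f\|_I^2$ and $\lambda_1=2\|Q\|_{HS}^2/T$. Delete the components of $\zeta$ along the eigenvectors of $Q$ with eigenvalues above $\lambda_1$. This decreases $T$ by at most $\|Q\|_{HS}^2/\lambda_1=T/2$. Multiply the result by $\min\{1,(\lambda_0/\lambda_1)^{1/2}\}$ and call it $f_1$.

Then $f_1$ still satisfies (i), and $E\mathcal B(f_1)\le\lambda_0\operatorname{tr}\mathcal B$. Writing $g_1=(Kf_1(i/n))_i$, we see that the maximum risk is at least
$$E\|\mathcal Lg_1-f_1\|_I^2+E\|\mathcal Lg_1\|_I^2\ge\tfrac12E\|f_1\|_I^2\ge\tfrac14\min\{T,\lambda_0T/\lambda_1\}.$$
By (ii) and (iv),
$$R_L\gtrsim\min\Big\{n^{-a}X^V,\ \frac{X^{-2(\sigma-d)}}{1+\Omega\log n}\Big\}.$$
If $t_L>0$, take $X=n^{\beta_L(t_L)}$. Then $\Omega\le X^{2d(1-t_L)}$ by (3), so $R_L\gtrapprox n^{-r_L(t_L)}$. If $t_L=0$, use $R_L\ge R$.

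### 5.3 Wavelet shrinkage

The upper bounds follow standard lines [Donoho (1995)]. Write $y_\lambda=\theta_\lambda+e_\lambda+z_\lambda$, with $e_\lambda$ the discretization error and $z_\lambda$ the noise. The functions $g=Kf$, $f\in\mathcal F$, are bounded in the Sobolev space $H^{\alpha+\varsigma}$ for some $\varsigma>1/2$. By Cauchy–Schwarz,
$$\sum_{|m|\le n/2}\Big|\sum_{l\ne0}\tilde g(m+ln)\Big|^2\lesssim n^{-2\alpha-1}. \tag{6}$$
Bessel's inequality then gives $\sum e_\lambda^2\lesssim1/n$.

We have $|u_\lambda(x)|\lesssim2^{j(\alpha+1/2)}\{1+2^j\operatorname{dist}(x,k2^{-j}+\mathbb Z)\}^{-2}$. With $|\gamma(k)|\lesssim(1+|k|)^{-a}$, this yields $\mathrm{Var}\,z_\lambda\le v_j^2:=Cn^{-a}2^{j(V-1)}$. Soft thresholding satisfies
$$|\delta_h(\theta+e+z)-\theta|\le\min(|\theta|,2h)+|e|+(|z|-h)_+ .$$

Choose $2^{j_*}\asymp n^{\beta(0)}$, and let $\hat f_J$ use the levels $j<J$ with $h_j^2=2(V+1)(j-j_*)_+v_j^2$. Apart from $e_\lambda$, level $j$ contributes at most a constant times
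$$h_j^{2-p}\|\theta_{j\cdot}\|_p^p+2^jv_j^2e^{-(V+1)(j-j_*)_+}.$$
Since $2-p=2pd$,
$$E\|\hat f_J-P_Jf\|_2^2\lesssim n^{-r(0)}+\sum_{j_*<j<J}(j-j_*)^{pd}\big(n^{-ad}2^{j(dV-\sigma)}\big)^p. \tag{7}$$
At $2^j=n^{\beta(t)}$ the last factor equals $n^{-r(t)}$.

In the dense zone the sum is $O(n^{-r(0)})$, and $2^J\asymp n$ gives $R_W\lesssim n^{-r(0)}$. If $\sigma\le dV$, then
$$E\|\hat f_J-P_Jf\|_2^2\lessapprox n^{-r(t)}\qquad\text{when }2^J\approx n^{\beta(t)}. \tag{8}$$
Taking $t=1$ and adding the bias gives $R_W\lessapprox n^{-r(1)}$. With zero thresholds and $2^J\asymp n^{\beta_L(1)}$, the estimate is linear and has risk $O(n^{-a}2^{JV}+2^{-2J(\sigma-d)}+n^{-1})=O(n^{-r_L(1)})$.

It remains to show that $R_W\gtrsim n^{-r(1)}$. Take $\lambda=(j,2^{j-1})$ with $2^j\asymp n^{\beta(1)}$. The functions $\psi_\lambda$ and $u_\lambda$ are centered at $1/2$ and are smaller than every power of $1/n$ on $[0,1]\setminus I$. Up to an error of that size, we may replace $u_\lambda$ by its unperiodized version and sum over all $i\in\mathbb Z$. Poisson summation shows that the resulting noise term has variance of order
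$$2^{j(2\alpha-1)}\int|\tilde\psi(2^{-j}n\omega)|^2\mu(d\omega).$$
Now $\sum_j|\tilde\psi(2^{-j}\xi)|^2=1$ for $\xi\ne0$. By Lemma 1(i), some $j$ with $2^j\asymp n^{\beta(1)}$ has $\mathrm{Var}\,z_\lambda\gtrsim n^{-a}2^{j(V-1)}\asymp n^{-r(1)}$.

The functions $\pm\theta\psi_\lambda$, with $\theta=c2^{-j(\sigma-d)}\asymp n^{-r(1)/2}$, lie in $\mathcal F$ and give $Ey_\lambda=\pm\theta$. By the two-point bound, every function of $y_\lambda$ has mean squared error $\gtrsim\theta^2$ at one of them. The error in this coefficient is at most
$$\|\hat f-f\|_I+\|\hat f-f\|_2\,\|\psi_\lambda\|_{L^2([0,1]\setminus I)}.$$
The second term is negligible, since $E\|\hat f\|_2^2\le\sum Ey_\lambda^2$ is polynomial in $n$. This completes the proof of Theorem 2.

### 5.4 Random sets of frequencies

Let $S$ contain each $m\in\{M,\dots,2M-1\}$ independently with probability $\rho$. We use two published results. Each holds with probability at least $0.9$ for large $M$.

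*Rudelson and Vershynin (2008).* If $s\ge2$ and $\rho M\ge Cs\log^4M$, the matrix $\Phi=(\rho M)^{-1/2}(e^{-2\pi imk/M})_{m\in S,\,0\le k<M}$ satisfies $\frac12\|c\|_2\le\|\Phi c\|_2\le2\|c\|_2$ for all $c$ with at most $s$ nonzero entries. In particular $|S|\le4\rho M$.

*Bourgain (1989); see also Talagrand (1995).* If $p>1$ and $\rho=M^{2/p'-1}=M^{-2d}$, then $\|\sum_{m\in S}c_me^{2\pi imx}\|_{L^{p'}[0,1]}\le C_p\|c\|_2$ for all $c$.

**Lemma 3** *For $\ell>0$ put $B=[M/\ell,2M/\ell)$ and $E=\bigcup_{m\in S}[m/\ell,(m+1)/\ell)$. Suppose that $M$ is large and $\rho M\ge C\log^4M$. With probability at least $0.9$, we have $|S|\le4\rho M$ and, for all $\ell>0$ and $G\in L^1(\mathbb R)\cap L^p(\mathbb R)$,*
$$\|\tilde G\|_{L^2(E)}\lesssim\sqrt\rho\,\|\tilde G\|_{L^2(B)}+\ell^{-d}\|G\|_p\log^3M, \tag{9}$$
$$\sqrt\rho\,\|\tilde G\|_{L^2(B)}\lesssim\|\tilde G\|_{L^2(E)}+\ell^{-d}\|G\|_p\log^3M. \tag{10}$$
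*If $p>1$ and $\rho=M^{-2d}$, then with probability at least $0.9$, for all such $\ell$ and $G$,*
$$\|\tilde G\|_{L^2(E)}\lesssim\ell^{-d}\|G\|_p. \tag{11}$$

*Proof.* Take $s\asymp\rho M/\log^4M$. As in Candès, Romberg and Tao (2006), sort the entries of any $c\in\mathbb C^M$ by size into blocks of length $s$. The $\ell^2$ norms of the blocks after the first sum to at most $\|c\|_1/\sqrt s$. Hence
$$\|\Phi c\|_2\le2\|c\|_2+2\|c\|_1/\sqrt s,\qquad \|c\|_2\le2\|\Phi c\|_2+5\|c\|_1/\sqrt s. \tag{12}$$

For $0\le u<1$ and $0\le y<\ell$, put $G_u(y)=\sum_lG(y+l\ell)e^{-2\pi iu(y+l\ell)/\ell}$. Then
$$\tilde G((m+u)/\ell)=\int_0^\ell G_u(y)e^{-2\pi imy/\ell}dy .$$
Minkowski's inequality, Parseval's identity in $u$, and $p\le2$ give
$$\Big(\int_0^1\|G_u\|_p^2\,du\Big)^{1/2}\le\Big\|\Big(\sum_l|G(\cdot+l\ell)|^2\Big)^{1/2}\Big\|_{L^p[0,\ell]}\le\|G\|_p. \tag{13}$$

Write $\tilde G((m+u)/\ell)=\sum_kc_ke^{-2\pi imk/M}$ for $M\le m<2M$. Fourier inversion and the usual bound on the Dirichlet kernel give
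$$\|c\|_1\lesssim\|G_u\|_1\log M\le\ell^{1-1/p}\|G_u\|_p\log M .$$
Multiply (12) by $\sqrt{\rho M}$, take norms in $L^2(du/\ell)$, and use (13). This proves (9) and (10).

By duality, Bourgain's theorem gives $(\sum_{m\in S}|\tilde G((m+u)/\ell)|^2)^{1/2}\lesssim\ell^{1-1/p}\|G_u\|_p$. The same integration proves (11). ∎

### 5.5 Construction of the noise

We treat three cases together.

| Case | $t$ | $\beta$ | $\rho_j$ | $W_j$ |
|---|---|---|---|---|
| A: Theorem 3(a) | $t_*$ | $\beta(t)$ | $j^{-6}M_j^{-2dt}$ | $\rho_j$ |
| B: Theorem 3(b) | $t_L$ | $\beta_L(t)$ | $j^{6}M_j^{-2d(1-t)}$ | $1/\rho_j$ |
| C: Theorem 1, with $\tau=0$ | $0$ | $\beta_L(0)$ | $M_j^{-2d}$ | $1/\rho_j$ |

Here $M_j=\lceil2^{j\beta/(1-\beta)}\rceil$ and $L_j=2^jM_j$, so $M_j\asymp L_j^\beta$. Put $r=2(\sigma-dt)\beta$. In each case $r\le r(0)<a$, $\rho_j\to0$, and $\rho_jM_j\ge j^6$ for large $j$. Moreover,
$$W_j\lesssim j^{-6}M_j^{1-2a}L_j^{-2\tau}. \tag{14}$$
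In cases A and B this holds because $t$ is at least the corresponding root in (3). In case C it holds because $2d<1-2a$.

Divide the band $2^{-j}\le|\omega|<2^{1-j}$ into the cells $m/L_j\le|\omega|<(m+1)/L_j$, $M_j\le m<2M_j$. Let $S_j$ contain each integer of $[M_j-1,2M_j]$ independently with probability $\rho_j$, and put $S_j^+=S_j+\{-1,0,1\}$. On cell $m$ define
$$w=\frac{1\{m\notin S_j^+\}}{(1-\rho_j)^3}\quad\text{in case A},\qquad w=\frac{1\{m\in S_j\}}{\rho_j}\quad\text{in cases B and C}.$$
Each value has mean one and variance $O(W_j)$, and differs from one by at most $(M_jW_j)^{1/2}$. Values whose indices agree modulo 3 are independent.

By (2) and an integration by parts, the integral of $\varphi_H(\omega)\cos2\pi k\omega$ over one cell is $O(2^{-ja}M_j^{-1}\min\{1,L_j/|k|\})$. Let $\Delta_j(k)$ be the integral of $(w-1)\varphi_H\cos2\pi k\omega$ over the band. Apply Bernstein's inequality to each residue class, and take a union bound over $k$. With probability at least $0.9$, for all $k$,
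$$|\Delta_j(k)|\lesssim2^{-ja}(W_j/M_j)^{1/2}\min\{1,L_j/|k|\}\log(2+|k|).$$
By (14), the factor before the minimum is $O(j^{-3}L_j^{-a-\tau})$. Since $a+\tau<1$ and $\log L_j\asymp j$,
$$(1+|k|)^{a+\tau}|\Delta_j(k)|\lesssim j^{-2}, \tag{15}$$
and the left side tends to zero as $k\to\infty$ for fixed $j$.

For each $j\ge j_0$, with $j_0$ large, we can therefore fix a set $S_j$ with three properties:

- it satisfies (15);
- it avoids $M_j-1$, $M_j$, $2M_j-1$ and $2M_j$;
- it satisfies the conclusions of Lemma 3, including (11) in case C.

Put $w=1$ outside these bands, and define the spectral density
$$\varphi=w\varphi_H+\eta'\varphi_0,\qquad \varphi_0(\omega)=\begin{cases}1,&a\le1/2,\\ \exp(-|\omega|^{-1/2}),&a>1/2.\end{cases}$$
The Fourier coefficients of $\varphi_0$ are $O(1/(1+|k|))$. Sum (15) over $j\geq j_0$ and use dominated convergence. For large $j_0$ and small $\eta'>0$, the noise has all the covariance and spectral properties stated in Theorems 1 and 3. In view of Theorem 2, only the upper bounds on the risks remain.

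### 5.6 The estimates

**Tapering.** Choose a real smooth $\chi$, supported in $(0,1)$ and equal to one near $I$, with $|\tilde\chi(\xi)|\lesssim e^{-c\sqrt{|\xi|}}$. A Gevrey cutoff has these properties. Let $G=\chi Kf$, regarded as a function on $\mathbb R$. For $x\in I$,
$$f(x)=DG(x)+\int_0^1\mathcal A_x(y)Kf(y)\,dy,\qquad \mathcal A_x(y)=\sum_l\mathcal D(x-y-l)\{1-\chi(y+l)\}.$$
The function $\mathcal A_x$ is periodic and smooth, uniformly in $x\in I$. The linear statistic $n^{-1}\sum_i\mathcal A_x(i/n)y_i$ estimates the integral with variance $O(n^{-a})$ and squared bias $O(1/n)$. It therefore suffices to estimate $\tilde G(\xi)$, $\xi\ge0$, with squared error weighted by $(1+\xi)^{2\alpha}$.

Put
$$Y(\xi)=\frac1n\sum_i\chi(i/n)y_ie^{-2\pi i\xi i/n}=\tilde G(\xi)+e(\xi)+z(\xi),$$
where $e$ is the aliasing error and $z$ the noise. The argument for (6) and Poisson summation give
$$\int_0^{n/2}|e|^2\lesssim n^{-2\alpha-1},\qquad E|z(\xi)|^2=\int\Big|\sum_l\tilde\chi(\xi-n\omega+ln)\Big|^2\varphi(\omega)\,d\omega. \tag{16}$$

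**Bands.** Let $X_j=n2^{-j}$, $\ell_j=L_j/n$ and $B_j=[X_j,2X_j)$, so $X_j=M_j/\ell_j$. Let $J$ be the largest $j$ with $\ell_j\le\log^{-3}n$ in case A, and with $\ell_j\le1$ in cases B and C. Then $X_J\approx n^\beta$ in case A, and $X_J\asymp n^\beta$ in the other cases.

Put $\bar X=n^{r(0)/(2\sigma-2d)}\le n^a$. Call $j$ active if $j\le J$ and $X_j\le\bar X$. For large $n$, every active $j$ exceeds $j_0$. Outside $[0,X_J)$ and the active bands we estimate $\tilde G$ by zero. Since $G$ is bounded in $B^{\sigma+\alpha}_{p,\infty}(\mathbb R)$, this costs $O(\bar X^{-2(\sigma-d)})=O(n^{-r(0)})$.

A smooth frequency cutoff gives $G_j\in L^1$ with $\tilde G_j=\tilde G$ on $B_j$ and
$$\|G_j\|_p\le T_j:=CX_j^{-\sigma-\alpha},\qquad \|G_j\|_2\lesssim X_j^dT_j .$$
Since $M_j^{-2(\sigma-dt)}\asymp(n\ell_j)^{-r}$ and $2(\sigma-d)>1>r$,
$$\sum_{j\le J}X_j^{2\alpha}\ell_j^{-2d}M_j^{2dt}T_j^2\asymp n^{-r}\sum_{j\le J}\ell_j^{2(\sigma-d)-r}\lesssim n^{-r}. \tag{17}$$

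Let $E_j$ and $E_j^+$ be the unions of the intervals $[m/\ell_j,(m+1)/\ell_j)$ over $S_j$ and $S_j^+$. Put $C_j=E_j$ in case A, and $C_j=B_j\setminus E_j^+$ in cases B and C. The sets $S_j$ avoid the ends of their bands, and $L_{j+1}\asymp L_j$. Thus $C_j$ is at distance at least $c/\ell_j$ from $\{n\omega:w(\omega)\ne0\}$.

Integrate (16) over $C_j$, split at $|\omega|=4X_j/n$, and use Lemma 1(i). For active $j$ this gives
$$X_j^{2\alpha}E\int_{C_j}|z|^2\lesssim e^{-c\ell_j^{-1/2}}n^{-a}X_j^V+1_{\{a\le1/2\}}\frac{X_j^{2\alpha}|C_j|}n+n^{-3}. \tag{18}$$
The middle term comes from $\varphi_0=1$. When $a>1/2$, the function $\varphi_0$ is smaller than every power of $1/n$ on $|\omega|\le4n^{a-1}$, and its contribution is absorbed in the last term.

When $a\le1/2$ we also have
$$\bar X^{2\alpha+1}/n\le n^{-r(0)}. \tag{19}$$
Indeed, $r(0)\le\sigma/(2\sigma+2\alpha+1/2)$, $2(\sigma-d)\ge\sigma$ and $\sigma>1/2$, so
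$$r(0)\Big\{1+\frac{2\alpha+1}{2(\sigma-d)}\Big\}\le\frac{\sigma+2\alpha+1}{2\sigma+2\alpha+1/2}\le1 .$$

**Cases B and C.** Estimate $\tilde G$ by $Y$ on $[0,X_J)$ and on the active sets $C_j$, and by zero elsewhere. This estimate is linear. Its total aliasing error is $O(1/n)$. By (16) and Lemma 1(i), its variance on $[0,X_J)$ is $O(n^{-a}X_J^V)=O(n^{-r})$.

For $j\le J$ we have $n^{-a}X_j^V\le\ell_j^{-V}n^{-a}M_J^V\lesssim\ell_j^{-V}n^{-r}$. Hence (18) and (19) bound the total variance on the sets $C_j$ by $O(n^{-r})$.

For the bias on $E_j^+$, apply Lemma 3 to $G_j$ and to $e^{\pm2\pi ix/\ell_j}G_j$. In case B, (9) gives
$$\|\tilde G\|^2_{L^2(E_j^+)}\lessapprox(\rho_jX_j^{2d}+\ell_j^{-2d})T_j^2\lessapprox\ell_j^{-2d}M_j^{2dt}T_j^2 .$$
In case C, (11) gives the final bound with $t=0$ and no logarithmic factor. By (17), $R_L\lessapprox n^{-r_L(t_L)}$ in case B, and $R_L\lesssim n^{-r(0)}$ in case C. This proves Theorems 3(b) and 1.

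**Case A.** On an active band, choose $\hat G_j\in L^1$ with $\|\hat G_j\|_p\le T_j$ whose Fourier transform minimizes the $L^2(C_j)$ distance to $Y$, to within $n^{-\alpha-1}$. The choice can be made measurably from a countable dense set. Use this transform as the estimate on $B_j$.

Since $G_j$ is a competitor, the error in $L^2(C_j)$ is at most $2\|e+z\|_{L^2(C_j)}+n^{-\alpha-1}$. Apply (10) to $\hat G_j-G_j$. The weighted risk on $B_j$ is, up to logarithms, at most
$$\rho_j^{-1}X_j^{2\alpha}\Big\{E\int_{C_j}|z|^2+n^{-2\alpha-1}+\ell_j^{-2d}T_j^2\Big\}.$$
We bound the three terms in turn, starting from the last.

The third term is covered by (17), because $\rho_j^{-1}\approx M_j^{2dt}$. In the sparse zone $V>\sigma/d>2$, so $2dt\beta+r=2\sigma\beta\le a$. Hence the second term is at most $\rho_j^{-1}/n\lessapprox n^{-r}$. For the first term use (18). Here $e^{-c\ell_j^{-1/2}}$ is smaller than every power of $1/n$, and $\rho_j^{-1}|C_j|\le4X_j$, so (19) applies. There are $O(\log n)$ active bands, and their total risk is $\lessapprox n^{-r}$.

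On $[0,X_J)$ use the Fourier transform of $\chi K\hat f_{J'}$, where $\hat f_{J'}$ is the estimate of Section 5.3 and $6X_J\le2^{J'}<12X_J$. We have
$$\|\chi K(\hat f_{J'}-P_{J'}f)\|_{H^\alpha(\mathbb R)}\lesssim\|\hat f_{J'}-P_{J'}f\|_2,$$
and (8) bounds the mean square of the right side by $n^{-r}$, up to logarithms. The remainder $f-P_{J'}f$ has only frequencies of size at least $2X_J$. By the decay of $\tilde\chi$, its contribution on $[0,X_J)$ is negligible. Thus $R\lessapprox n^{-r(t_*)}$, which proves Theorem 3(a).

### 5.7 Proof of the Corollary

Theorem 2 shows that no exponent lies outside the stated intervals. For $\tau\le\tau'<1-a$ we have $\mathcal N_{\tau'}\subset\mathcal N_\tau$. The numbers $t_*$ and $t_L$ are continuous in $\tau'$. They equal one once $\tau'\ge(1/p-a)\beta(1)$ and $\tau'\ge(1/2-a)\beta_L(1)$ respectively, and both bounds are below $1-a$.

As $\tau'$ increases from $\tau$, these numbers therefore take every value between their values at $\tau$ and one. Theorem 3 realizes the exponent for each value below one. Theorem 2, applied to fractional Gaussian noise, realizes the value one. ∎
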